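# Depth separation beyond one hidden layer for smooth networks with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential separations between networks with one and two hidden layers are well understood. For larger fixed depths, the known separations require exact computation, or a domain or Lipschitz constant of exponential size. We prove an exponential separation between two and three hidden layers in which every scale is polynomial. It holds for the standard smooth activations (tanh, sigmoid, softplus, GELU, SiLU) with bounded weights, under the uniform distribution on $[-1,1]^d$. With all weights in $[-1,1]$, the function $\cos(1000\sum_j\cos(d^4x_j))$ is approximated by three hidden layers of polynomial size, while two hidden layers of size $2^d$ improve on the zero function by an exponentially small amount. The proof gives a lower bound for sums of arbitrary functions of polynomials, with no restriction on the coefficients. We also show that an exponential separation of this kind at the next depth, or at the same depth for the ReLU, would separate the circuit classes $\mathsf{TC}^0$ and $\mathsf{ACC}^0$.

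**Keywords:** Neural networks, Depth separation, Shifted partial derivatives

## 1 Introduction

The networks used in practice have many layers, but approximation theory in high dimension mostly explains the benefit of the second one. Eldan and Shamir (2016) and Daniely (2017) found functions of $d$ variables which two hidden layers approximate with $\mathrm{poly}(d)$ units, and one hidden layer only with exponentially many. These examples are *regular*: the target is bounded and $\mathrm{poly}(d)$-Lipschitz, most of the data lie in a ball of radius $\mathrm{poly}(d)$, and the error is constant.

To our knowledge, no regular example separates two hidden layers from a larger fixed number, for any standard activation. The existing proofs treat the shallow network as a sum of ridge functions, and a second hidden layer destroys this structure. Safran (2026) recently separated all adjacent depths of ReLU networks, using data at exponential distance from the origin. He left open whether an exponential gap can survive when all scales are polynomial.

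We show that it does for smooth activations, when the two networks are subject to the same bound on their weights. We prove three results.

- In Section 3 we separate two from three hidden layers (Theorem 1). For every weight bound $B\ge1$ we give an explicit $\mathrm{poly}(d,B)$-Lipschitz function on the cube. Three hidden layers approximate it with $\mathrm{poly}(d,B,\epsilon^{-1})$ units, whereas two hidden layers need more than $2^d$.

- The lower bound follows from a result on sums $\sum_{t\le m}g_t(P_t(x))$, where the $P_t$ are polynomials and the $g_t$ are arbitrary functions (Theorem 3). Each term accounts for an exponentially small part of the energy of a rapidly oscillating product function. The degree may be polynomial in $d$, and the coefficients are unrestricted.

- In Section 4 we show that going further would require new circuit lower bounds (Theorem 9). If $\mathsf{TC}^0=\mathsf{ACC}^0$, then three smooth hidden layers with bounded weights simulate every fixed depth in quasi-polynomial size, and so do two ReLU layers.

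Our separation needs both the smoothness of the activation and the bound on the first-layer weights, and the target depends on that bound. For ReLU networks the question remains open, and what we prove there is the barrier.

### 1.1 Related works

Separations between one and two hidden layers are now known for product functions (Venturi et al., 2022), for $O(1)$-Lipschitz targets (Safran et al., 2025) and for Gaussian data (Bortolotto et al., 2026). The preprint arXiv:2612.41251 treats sums of arbitrary square-integrable ridge functions on a cube. The case of degree one in Theorem 3 is a statement of that type, so our contribution concerns higher degrees. As in Venturi et al. (2022), our target is built from a product of unimodular functions of one variable, whose energy is divided among exponentially many frequencies.

For deeper networks, Telgarsky (2016) proved separations in which the depth grows, and Ren et al. (2026) separated constant from logarithmic depth. The closest work is Safran (2026). Besides the hierarchy mentioned above, it separates two from three hidden layers for *exact* computation of a regular target. Those results allow arbitrary weights, which ours does not. On the other hand, ours has constant error, polynomial scales and the uniform distribution at the same time.

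Vardi and Shamir (2020) showed that regular separations against three or more hidden ReLU layers would imply lower bounds for threshold circuits. Their argument leaves out two hidden layers. Theorem 9 covers this case, for separations larger than quasi-polynomial.

Our dimension count is the method of shifted partial derivatives, which Kayal (2012) introduced for exact representations by sums of powers of polynomials; see also Gupta et al. (2014). A similar count appears in Bernstein (1972). Differentiation is unbounded on $L^2$, so these arguments do not apply directly to approximation. The new step is to replace differentiation and multiplication by their Cayley transforms, which are unitary and obey essentially the same count.

## 2 Preliminaries

### 2.1 Neural networks

A network with $k$ hidden layers and activation $\sigma$ computes $x\mapsto a^Tx^{(k)}+a_0$, where
$$x^{(0)}=x,\qquad x^{(l)}=\sigma\big(W^{(l)}x^{(l-1)}+b^{(l)}\big)\quad\text{for } l=1,\dots,k .$$
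Its *size* is the total number of hidden units, and its *weights* are all its parameters, biases included. We write $\mathcal N_k^\sigma(N,B)$ for the functions computed with $k$ hidden layers, size at most $N$ and weights in $[-B,B]$.

### 2.2 Activation assumptions

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ has the following two properties.

1. For some $\rho\in(0,1]$, it extends holomorphically to the strip $|\mathrm{Im}\,z|<\rho$, and $\sigma'$ is bounded there.
2. For $L,R\ge1$ and $\epsilon\in(0,1)$, every $L$-Lipschitz function $[-R,R]\to[-1,1]$ is uniformly within $\epsilon$ of a one-hidden-layer network with size and weights $\mathrm{poly}(L,R,\epsilon^{-1})$.

The first property is immediate for the five activations named in the abstract. The second holds for the ReLU $t_+$ by linear interpolation, so it is enough to approximate $t_+$. For softplus, GELU and SiLU, the difference $\sigma(t)-t_+$ is bounded, and $\delta\sigma(t/\delta)=t_++O(\delta)$. For the sigmoid, $\delta\sum_{k=1}^{\lceil R/\delta\rceil}\sigma(t/\delta-k)=t_++O(\delta)$ on $[-R,R]$. The case of tanh follows by an affine change of variables.

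### 2.3 Notation

Let $I=[-1,1]$, $Q=I^d$ and $[A]=\{0,\dots,A-1\}$. On $L^2(\mathbb R^d)$ we use the norm $\|h\|^2=2^{-d}\int|h|^2$. Inside a norm, targets and approximants are set to zero outside $Q$, so $\|f-F\|^2$ is the mean squared error under the uniform distribution. The Euclidean norm of a vector $c$ is $|c|$.

The Fourier transform is $\hat h(\xi)=\int h(x)e^{-i\xi^Tx}dx$. In one dimension this gives $\|h\|^2=\frac1{4\pi}\int|\hat h|^2$. The Fourier coefficients of a $2\pi$-periodic function $u$ are $\hat u_k$. Implicit constants may depend on $\sigma$.

## 3 A separation between two and three hidden layers

We consider the functions
$$f_{\lambda,n}:x\in Q\mapsto\cos\Big(\lambda\sum_{j=1}^d\cos(nx_j)\Big).\tag{1}$$
They are bounded by one and $\lambda n\sqrt d$-Lipschitz. The parameter $\lambda$ controls the number of frequencies in each coordinate, and $n$ controls their spacing. Our main result is the following.

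**Theorem 1.** *Let $\sigma$ satisfy Assumption 1 and let $B\ge1$. Let $f=f_{\lambda,n}$ with $\lambda=1000$ and $n=d^4B\log(2B)$.*

*(i) For every $\epsilon\in(0,1)$ there is $G\in\mathcal N_3^\sigma\big(\mathrm{poly}(d,B,\epsilon^{-1}),1\big)$ with $\sup_Q|f-G|\le\epsilon$.*

*(ii) If $d$ exceeds a constant depending only on $\sigma$, then every $F\in\mathcal N_2^\sigma(2^d,B)$ satisfies*
$$\|f-F\|^2\ge\tfrac12-\big(\tfrac23\big)^d .$$

For comparison, the zero function has squared error at most $\frac12+2^{-d}$. When $B$ is a constant or a fixed polynomial in $d$, all scales in the theorem are polynomial. One may also take $B=d^{\log\log d}$. A single family of targets then requires exponential size from two hidden layers under *every* polynomial weight bound, while three hidden layers need size $d^{O(\log\log d)}$.

### 3.1 The lower bound

The lower bound uses only the Fourier coefficients of the one-dimensional factor of the target.

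**Definition 2.** Let $q\ge1$ be an integer and $\kappa\in(0,1]$. A Lipschitz, $2\pi$-periodic function $u:\mathbb R\to\mathbb C$ with $|u|\le1$ is *$(q,\kappa)$-spread* if
$$\sup_k|\hat u_k|^2\le\kappa\qquad\text{and}\qquad\sum_{|k|\ge q}|\hat u_k|^2\le\kappa .$$

**Theorem 3.** *Let $u$ be $(q,\kappa)$-spread, let $D\ge1$ be an integer and let $n\ge2800\,qdD/\kappa$. Set $f(x)=\mathrm{Re}\prod_{j=1}^du(nx_j)$. Let $P_1,\dots,P_m$ be real polynomials of degree at most $D$, and let $g_1,\dots,g_m$ be Borel functions with $g_t\circ P_t\in L^2(Q)$. Then*
$$\Big\|f-\sum_{t=1}^mg_t\circ P_t\Big\|^2\ \ge\ \|f\|^2-7qd\,m\,(32\kappa)^d .\tag{2}$$

The idea is to compare the orbits of $f$ and of $g\circ P$ under a family of unitary operators. Every derivative of $g\circ P$ is a combination of the functions $g^{(r)}\circ P$ with polynomial coefficients. So if we multiply $g\circ P$ by $A^d$ monomials and differentiate in $K^d$ ways, with $A$ much larger than $dKD$, the results span only about $A^d$ dimensions. This holds however irregular $g$ is.

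For $f$, differentiation distinguishes the different frequencies, and the same operations fill about $(A/\kappa)^d$ dimensions. Once the operations are made unitary, this gap in dimension becomes a gap in norm. The proof is in Section A.1.

A smooth unit with bounded weights is exponentially close to a polynomial of moderate degree. This gives the following consequence, proved in Section A.2.

**Theorem 4.** *Let $\sigma$ satisfy Assumption 1.1. There is a constant $C_\sigma$ with the following property. Let $B\ge1$ and $S\ge2dB$, and let*
$$F(x)=\sum_{t=1}^mg_t\Big(\sum_{l=1}^pc_{tl}\,\sigma(w_l^Tx+b_l)\Big),$$
*where $\|w_l\|_\infty\le B$, the $g_t$ are $S$-Lipschitz, and $m,p,|c_{tl}|\le S$. If $u$ is $(q,\kappa)$-spread and $n\ge C_\sigma\,q\kappa^{-1}d^2B\log S$, then $f(x)=\mathrm{Re}\prod_ju(nx_j)$ satisfies*
$$\|f-F\|^2\ \ge\ \|f\|^2-7qd\,m\,(32\kappa)^d-2/S .$$

**Remark 5.** The frequency $n$ depends on $S$ only through $\log S$. The first layer may therefore be exponentially wide, and all later weights may be exponentially large. The second layer may use any Lipschitz activations, including the ReLU.

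**Remark 6.** The class $\mathcal N_2^\sigma(\mathrm{poly}(d),1)$ is already out of reach of arguments based on ridge functions. A second difference of $\sigma$ approximates $x_j^2$, and large weights after the first layer can be replaced by copies of units, as in Section B.1. The class therefore approximates the radial functions $\cos(\mathrm{poly}(d)\,|x|^2)$, which are of the kind used to defeat one hidden layer.

**Example 7.** Let $\lambda\ge1000$ be an integer and $u(t)=e^{i\lambda\cos t}$. Then $f=f_{\lambda,n}$ and $\hat u_k=i^kJ_k(\lambda)$, where $J_k$ is the Bessel function. Landau (2000) proved that $|J_k(\lambda)|\le\lambda^{-1/3}$ for all $k$. For $|k|\ge3\lambda$, the classical bound $|J_k(\lambda)|\le(\lambda/2)^{|k|}/|k|!$ gives $|J_k(\lambda)|\le2^{-|k|}$. Hence $u$ is $(3\lambda,\lambda^{-2/3})$-spread.

For $n\ge10$, the mean of $u(nx)^2$ over $I$ has modulus at most $|J_0(2\lambda)|+\pi/n\le\frac12$. Writing $\cos^2s=\frac12+\frac12\cos2s$, we obtain
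$$\big|\,\|f\|^2-\tfrac12\big|\le2^{-d}.$$

Now take $\lambda=1000$ and $S=3^dB$, so that $\log S\le2d\log(2B)$. For large $d$, Theorem 4 applies with $n=d^4B\log(2B)$ to every $F\in\mathcal N^\sigma_2(2^d,B)$. It gives
$$\|f-F\|^2\ge\tfrac12-2^{-d}-21000\,d\,(0.64)^d-2\cdot3^{-d},$$
which proves Theorem 1(ii). Taking instead $\lambda=d$, $S=d^dB$ and a suitable $n=\mathrm{poly}(d,B)$ raises the required size to $d^{\Omega(d)}$.

### 3.2 The upper bound

One more layer removes the need for large weights, at a polynomial cost in size. The following lemma is proved in Section B.1.

**Lemma 8.** *Let $\sigma$ satisfy Assumption 1 and fix $k$. Every $G\in\mathcal N_k^\sigma(S,S)$ is within $\epsilon$, uniformly on $Q$, of a function in $\mathcal N_{k+1}^\sigma\big(\mathrm{poly}(d,S,\epsilon^{-1}),1\big)$.*

To prove Theorem 1(i), use Assumption 1.2 twice. Approximate $t\mapsto\cos(nt)$ on $I$ within $\epsilon/(4\lambda d)$, and $s\mapsto\cos(\lambda s)$ on $[-d-1,d+1]$ within $\epsilon/4$. Composing these as in (1) gives a two-hidden-layer network with error at most $\epsilon/2$, whose size and weights are $\mathrm{poly}(d,n,\epsilon^{-1})$. Lemma 8, applied with accuracy $\epsilon/2$, completes the proof.

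Theorem 1 can thus also be read as a comparison of three resources. For the target (1), one additional layer suffices, and so does a polynomial increase of the weights. An exponential increase of the width, up to $2^d$, replaces neither.

## 4 Approximation of deep networks by two or three hidden layers

One may ask whether Theorem 1 extends to the next depth, to the ReLU, or to unrestricted weights. Each extension would solve a long-standing problem in circuit complexity.

The class $\mathsf{TC}^0$ consists of the Boolean functions with constant-depth, polynomial-size circuits of majority gates and negations. The class $\mathsf{ACC}^0$ uses AND, OR and NOT gates, and gates that count modulo a constant. Both classes are non-uniform here. It is not known whether the inclusion $\mathsf{ACC}^0\subseteq\mathsf{TC}^0$ is strict.

**Theorem 9.** *Suppose that $\mathsf{TC}^0=\mathsf{ACC}^0$. Let $G_d$ be networks on $\mathbb R^d$ with a fixed number of layers, a fixed Lipschitz activation, and size and weights $\mathrm{poly}(d)$. Let $\sigma$ satisfy Assumption 1 and fix $\epsilon>0$. Then, for some $N=\exp((\log d)^{O(1)})$, each of the classes*
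$$\mathcal N_3^\sigma(N,1),\qquad\mathcal N_2^{\mathrm{ReLU}}(N,1),\qquad\mathcal N_2^\sigma(N,N)$$
*contains a function $F$ with $\|G_d-F\|\le\epsilon$.*

The proof, in Section B.2, converts $G_d$ into a circuit and applies the normal form of Beigel and Tarui (1994). It then realizes that normal form with a single layer of sinusoids followed by one nonlinearity.

For smooth networks with bounded weights and uniform data, the step from two to three hidden layers is therefore the last at which an exponential separation can be proved without showing that $\mathsf{TC}^0\ne\mathsf{ACC}^0$. Theorem 9 places no obstacle on smaller gaps, such as $d^{\Omega(\log d)}$. Whether such a gap holds for two hidden ReLU layers is open.

## Appendix A. Proofs of the lower bounds

### A.1 Proof of Theorem 3

The law of $P_t(x)$, for $x$ uniform on $Q$, is a compactly supported probability measure. Smooth functions are dense in its $L^2$ space, and (2) is preserved under limits in norm. We may therefore assume that every $g_t$ is smooth.

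Set $K=7q$ and $A=4dKD$, so that the hypothesis on $n$ reads $n\ge100A/\kappa$. Let
$$v(t)=\frac{1+it}{1-it}=e^{i\theta(t)},\qquad\theta(t)=2\arctan t .$$
Define two unitary operators on $L^2(\mathbb R)$ by
$$(Vh)(x)=v(x)h(x),\qquad\widehat{Uh}(\xi)=v\Big(\frac{\xi}{nq}\Big)\hat h(\xi).$$
Let $\mathcal T$ be the family of the $(AK)^d$ unitary operators on $L^2(\mathbb R^d)$ given by
$$T_{\alpha,\beta}=\bigotimes_{j=1}^dU^{\beta_j}V^{\alpha_j},\qquad\alpha\in[A]^d,\ \beta\in[K]^d .$$
We need two lemmas. The first says that the orbit of a single term spans a small space.

**Lemma 10.** *If $g$ is smooth and $P$ is a real polynomial of degree at most $D$, then*
$$\dim\mathrm{span}\{T(\mathbf 1_Q\cdot g\circ P):T\in\mathcal T\}\le dK(2A)^d .$$

The second says that the orbit of a factor of the target has little energy in any single direction.

**Lemma 11.** *Let $u$ be $(q,\kappa)$-spread and $u_n(x)=\mathbf 1_I(x)u(nx)$. For every $c\in\mathbb C^{[A]\times[K]}$,*
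$$\Big\|\sum_{a,b}c_{ab}\,U^bV^au_n\Big\|^2\le16\kappa K\,|c|^2 .$$

For $h\in L^2(\mathbb R^d)$, let $\Sigma_h$ be the operator $c\mapsto\sum_{T\in\mathcal T}c_T\,Th$. For $h=u_n^{\otimes d}$, it is the $d$-th tensor power of the operator in Lemma 11, so its norm is at most $(16\kappa K)^{d/2}$. The same holds for $\bar u_n^{\otimes d}$, because $\bar u$ is also $(q,\kappa)$-spread.

Since $f$ is the average of these two functions and $\Sigma_h$ is linear in $h$, the bound holds for $\Sigma_f$. Passing to the adjoint, we get
$$\sum_{T\in\mathcal T}|\langle Tf,y\rangle|^2\le(16\kappa K)^d\,\|y\|^2\qquad\text{for all }y\in L^2(\mathbb R^d).\tag{3}$$

Let $F=\mathbf 1_Q\sum_tg_t\circ P_t$, let $Y=\mathrm{span}\{TF:T\in\mathcal T\}$, and let $\Pi$ be the orthogonal projection onto $Y$. By Lemma 10, $\dim Y\le m\,dK(2A)^d$. Every $T\in\mathcal T$ is unitary and satisfies $TF\in Y$, so
$$\|f-F\|^2=\|Tf-TF\|^2\ge\|f\|^2-\|\Pi Tf\|^2 .$$
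Average over $T$, and apply (3) to each vector of an orthonormal basis of $Y$. This gives
$$\|f-F\|^2\ge\|f\|^2-\frac{m\,dK(2A)^d\,(16\kappa K)^d}{(AK)^d}=\|f\|^2-7qd\,m\,(32\kappa)^d ,$$
which is (2). It remains to prove the two lemmas.

**Proof of Lemma 10.** Let $h_\alpha(x)=g(P(x))\prod_jv(x_j)^{\alpha_j}$, a smooth function on $\mathbb R^d$. The Fourier transform of $T_{\alpha,\beta}(\mathbf 1_Q\cdot g\circ P)$ is
$$\prod_jv\Big(\frac{\xi_j}{nq}\Big)^{\beta_j}\cdot\widehat{\mathbf 1_Qh_\alpha}(\xi).$$
Multiply it by $\prod_j(1-i\xi_j/(nq))^{K-1}$. This factor does not vanish and does not depend on $(\alpha,\beta)$, so the dimension of the span is unchanged. The result is $\widehat{\mathbf 1_Qh_\alpha}$ times a polynomial of degree less than $K$ in each $\xi_j$. It is thus enough to bound the dimension of the span of the distributions
$$\partial^\gamma(\mathbf 1_Qh_\alpha),\qquad\alpha\in[A]^d,\ \gamma\in[K]^d .$$

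We first differentiate $h_\alpha$ alone. Let $E=A+K+dKD$, and let $\mathcal W$ be the space of functions
$$\prod_j(1-ix_j)^{-(A+K)}\sum_{r=0}^{dK-1}g^{(r)}(P(x))\,p_r(x),$$
where each $p_r$ is a complex polynomial of degree less than $E$ in every variable.

For $\gamma\in[K]^d$, the chain rule gives $\partial^\gamma(g\circ P)=\sum_{r\le d(K-1)}(g^{(r)}\circ P)\,p_r$ with $\deg p_r\le rD<dKD$. For $a\in[A]$ and $s\in[K]$, the $s$-th derivative of $v^a$ is $(1-ix)^{-(A+K)}$ times a polynomial of degree at most $A+K$. By the Leibniz rule,
$$\partial^\gamma h_\alpha\in\mathcal W\qquad\text{for all }\alpha\in[A]^d,\ \gamma\in[K]^d .$$

We now account for the boundary of $Q$. For a smooth function $h$ of one variable,
$$(\mathbf 1_Ih)^{(s)}=\mathbf 1_Ih^{(s)}+\sum_{l<s}\Big(h^{(s-1-l)}(-1)\,\delta_{-1}^{(l)}-h^{(s-1-l)}(1)\,\delta_1^{(l)}\Big).$$
Apply this identity in each variable. It shows that $\partial^\gamma(\mathbf 1_Qh_\alpha)$ is a sum of terms of the form
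$$\Big(\bigotimes_{j\in J}\delta_{e_j}^{(l_j)}\Big)\otimes\Big(\mathbf 1_{I^{J^c}}\cdot w|_{x_J=e}\Big),$$
where $J$ is a set of coordinates, $e\in\{\pm1\}^J$, $l\in[K]^J$ and $w\in\mathcal W$.

For each $J$ there are $(2K)^{|J|}$ choices of $(e,l)$. The restrictions of $\mathcal W$ to $x_J=e$ span at most $dK\,E^{d-|J|}$ dimensions. The total dimension is therefore at most
$$dK\sum_J(2K)^{|J|}E^{d-|J|}=dK(E+2K)^d .$$
Finally, $E+2K=A+3K+dKD\le2A$. ∎

**Proof of Lemma 11.** Let $c_b=(c_{ab})_{a\in[A]}$ and $H_b=\sum_ac_{ab}v^a$. The function to be bounded is
$$\sum_bU^b\big(\mathbf 1_IH_b\,u(n\,\cdot)\big).$$
On $I$ we have $1\le\theta'\le2$ and $|\theta|\le\pi/2$. Changing variables to $\theta$ and using Parseval's identity gives the first two of the following bounds, and Cauchy–Schwarz gives the third:
$$\|\mathbf 1_IH_b\|\le\sqrt\pi\,|c_b|,\qquad\|\mathbf 1_IH_b'\|\le2\sqrt\pi A\,|c_b|,\qquad|H_b(\pm1)|\le\sqrt A\,|c_b| .\tag{4}$$
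Write $\mathbf 1_IH_b=L_b+R_b$, where $L_b$ is the part with frequencies $|\xi|<n/2$. We bound the contributions of the $R_b$ and of the $L_b$ separately.

*High frequencies.* Integration by parts gives
$$i\xi\,\widehat{\mathbf 1_IH_b}(\xi)=\widehat{\mathbf 1_IH_b'}(\xi)+H_b(-1)e^{i\xi}-H_b(1)e^{-i\xi}.$$
We have $\frac1{4\pi}\int_{|\xi|\ge n/2}\xi^{-2}d\xi=\frac1{\pi n}$ and $n\ge A$. Together with (4), this yields
$$\|R_b\|\le\Big(\frac{4\sqrt\pi A}{n}+2\sqrt{\frac{A}{\pi n}}\Big)|c_b|\le9\sqrt{\frac An}\,|c_b|\le0.9\sqrt\kappa\,|c_b| .$$
Since $U$ is unitary and $|u|\le1$, it follows that
$$\Big\|\sum_bU^b\big(R_b\,u(n\,\cdot)\big)\Big\|\le\sum_b\|R_b\|\le0.9\sqrt{\kappa K}\,|c| .\tag{5}$$

*Low frequencies.* The Fourier series of $u$ converges absolutely, because $u$ is Lipschitz. So the Fourier transform of $L_b\,u(n\,\cdot)$ is $\sum_k\hat u_k\hat L_b(\xi-nk)$, and the terms of this sum have disjoint supports. By Plancherel's identity,
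$$\Big\|\sum_bU^b\big(L_b\,u(n\,\cdot)\big)\Big\|^2=\frac1{4\pi}\int_{-n/2}^{n/2}\sum_k|\hat u_k|^2\Big|\sum_be^{ib\theta_k}\hat L_b(\xi)\Big|^2d\xi,\tag{6}$$
where $\theta_k=\theta\big((k+\xi/n)/q\big)$.

We use the large sieve inequality (Montgomery and Vaughan, 1973). It states that, if the angles $\phi_k$ are at distance at least $\delta$ from each other modulo $2\pi$, then
$$\sum_k\Big|\sum_{b\in[K]}y_be^{ib\phi_k}\Big|^2\le\Big(K+\frac{2\pi}\delta\Big)|y|^2\qquad\text{for all }y\in\mathbb C^K.$$
For $|k|<q$, the points $(k+\xi/n)/q$ lie in $I$. The corresponding angles $\theta_k$ thus lie in $[-\pi/2,\pi/2]$ and are $1/q$-separated. For $|k|\ge q$, we use $|\sum_by_be^{ib\theta_k}|^2\le K|y|^2$. Since $u$ is $(q,\kappa)$-spread and $2\pi q\le K$,
$$\sum_k|\hat u_k|^2\Big|\sum_by_be^{ib\theta_k}\Big|^2\le\kappa(K+2\pi q)|y|^2+\kappa K|y|^2\le3\kappa K|y|^2 .$$
Apply this with $y_b=\hat L_b(\xi)$. By (4), the quantity (6) is at most
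$$3\kappa K\sum_b\|L_b\|^2\le3\pi\kappa K|c|^2 .$$
Combining this with (5) proves the lemma, since $\sqrt{3\pi}+0.9<4$. ∎

### A.2 Proof of Theorem 4

We use the following classical fact (Trefethen, 2013, Theorem 8.2). Suppose that $\varphi$ is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $r>1$. Then its Chebyshev truncation of degree $D$ has error at most $2Mr^{-D}/(r-1)$ on $I$.

Apply this to $\varphi(s)=\sigma(dBs+b_l)-\sigma(b_l)$, on the ellipse with minor semi-axis $\rho/(dB)$. Here $r\ge1+\rho/(dB)$, and $M=O(dB)$ because $\sigma'$ is bounded on the strip. Since $|w_l^Tx|\le dB$ on $Q$, the unit $\sigma(w_l^Tx+b_l)$ is uniformly within
$$O\big((dB)^2\big)\,e^{-\rho D/(2dB)}$$
of a real polynomial of degree at most $D$. As $S\ge2dB$, this error is at most $S^{-5}$ for some $D=O(dB\log S)$.

Replace every first-layer unit of $F$ by its polynomial, and call the result $\tilde F$. Then
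$$\sup_Q|F-\tilde F|\le m\cdot S\cdot p\cdot S\cdot S^{-5}\le1/S .$$
If $C_\sigma$ is large enough, Theorem 3 applies to $\tilde F$. Let $\tau\le1$ be the right-hand side of (2). If $\tau\ge S^{-2}$, then
$$\|f-F\|^2\ge(\sqrt\tau-1/S)^2\ge\tau-2/S .$$
Otherwise $\tau-2/S<0$, and there is nothing to prove. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Lemma 8

The activation is analytic and not constant, so there is $t_0\in[-\frac12,\frac12]$ with $\sigma(t_0)\sigma'(t_0)\ne0$. For $\delta\in(0,\frac12]$ and $x\in Q$, let
$$y_j=\frac{\sigma(t_0+\delta x_j)-\sigma(t_0)}{\delta\,\sigma'(t_0)}=x_j+O(\delta).$$
The function $G$ is $\mathrm{poly}(d,S)$-Lipschitz, so $|G(y)-G(x)|\le\epsilon$ for some $\delta=\epsilon/\mathrm{poly}(d,S)$. The map $x\mapsto G(y)$ is a network with $k+1$ hidden layers. Its first layer has weights in $[-1,1]$, and its other weights are $\mathrm{poly}(d,S,\epsilon^{-1})$.

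Add to each hidden layer a unit with constant value $\sigma(t_0)$, and use it to supply the original biases of the next layer. Let the integer $M=\mathrm{poly}(d,S,\epsilon^{-1})$ bound all the resulting weights. Now replace each hidden unit by $M$ identical copies, and divide every weight leaving a hidden unit by $M$. The function is unchanged, the size is multiplied by $M$, and all weights lie in $[-1,1]$. ∎

### B.2 Proof of Theorem 9

We call a quantity *quasi-polynomial* if it is at most $\exp((\log d)^{O(1)})$.

*From the network to a circuit.* We discretize as in Vardi and Shamir (2020). Let $M$ be a power of two and divide $I$ into $M$ equal intervals. Let $z(x)\in\{0,1\}^{d\log_2M}$ list the binary indices of the intervals containing $x_1,\dots,x_d$.

Replace each $x_j$ by the left endpoint of its interval, and round the weights and the values of the hidden units to multiples of $1/M$. Because the depth is fixed, the output changes by at most $\mathrm{poly}(d)/M$. This is at most $\epsilon/2$ for some $M=\mathrm{poly}(d)$.

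Every number in the rounded computation has $O(\log d)$ bits. Iterated addition and arbitrary functions of $O(\log d)$ bits are in $\mathsf{TC}^0$. So the output bits are computed by one $\mathsf{TC}^0$ family, whose inputs are $z$ and the index of the bit. The rounded output is an affine function of these $O(\log d)$ bits, with coefficients $\mathrm{poly}(d)$. It is therefore enough to approximate each output bit $y(z(x))$ in norm to any prescribed accuracy $1/\mathrm{poly}(d)$.

*The normal form.* Beigel and Tarui (1994) proved that every function in $\mathsf{ACC}^0$ is a symmetric function of quasi-polynomially many ANDs of polylogarithmic fan-in. Under our hypothesis, this gives
$$y(z)=h(R(z)),$$
where $h:\mathbb Z\to\{0,1\}$ and $R$ is a multilinear integer polynomial. The degree of $R$ is $\Delta=(\log d)^{O(1)}$, and the sum $\Lambda$ of the absolute values of its coefficients is quasi-polynomial. Extend $h$ by linear interpolation to a $1$-Lipschitz function $\mathbb R\to[0,1]$.

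*From bits to sinusoids.* Each bit $z_l$ is a function of one coordinate, and its $2$-periodic extension has at most $M$ jumps per period. Its $k$-th Fourier coefficient is thus at most $\min(1,M/|k|)$ in modulus. Let $\zeta_l$ be its Fejér mean of order $T$. Then $\zeta_l$ takes values in $[0,1]$, and
$$\|z_l-\zeta_l\|^2\le\sum_{k\ne0}\min\Big(1,\frac{|k|}T\Big)^2\frac{M^2}{k^2}=O(M^2/T).$$
On the unit cube, $R$ is $\Lambda$-Lipschitz in each variable. Hence
$$\|h(R(z))-h(R(\zeta))\|\le\Lambda\sum_l\|z_l-\zeta_l\| ,$$
which is as small as required for a quasi-polynomial $T$.

We now multiply out the products of exponentials, as Venturi et al. (2022) do in their shallow approximation of deep networks. This writes $R(\zeta(x))$ as a sum of at most $\Lambda(2T+1)^\Delta$ terms $a\cos(w^Tx+b)$, with quasi-polynomial $|a|$ and $|w|$.

*Back to networks.* Use Assumption 1.2 to approximate each cosine, and then $h$, on intervals of quasi-polynomial length and to inverse quasi-polynomial accuracy. Summing over the output bits gives the required function in $\mathcal N_2^\sigma(N,N)$. Lemma 8 then gives one in $\mathcal N_3^\sigma(N,1)$, for a larger quasi-polynomial $N$.

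The ReLU also satisfies Assumption 1.2, so the same construction gives a function in $\mathcal N_2^{\mathrm{ReLU}}(N,N)$. By positive homogeneity, its first-layer weights can be scaled into $[-1,1]$ at the expense of the second layer. Copying units as in Section B.1 brings the remaining weights into $[-1,1]$, again with quasi-polynomial size. ∎
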